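\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Der}{\operatorname{Der}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}

\title{Limits of Closed-Form Generation of Paths for a Dubins Vehicle\\ on a Sphere and in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article, limits are established for the closed-form solution of the Dubins problem. On the unit sphere, a shortest path to every final configuration can be generated using radicals and inverse trigonometric functions if and only if the turning radius satisfies $r \le \cos(\pi/10) \approx 0.951$. For each larger $r$, there is an open set of final configurations on which the minimal length cannot be expressed by elementary functions and quadratures. A stronger obstruction is obtained in Euclidean, spherical, and hyperbolic space of dimension at least three, for every curvature bound. On a nonempty open set of boundary conditions, the minimal length cannot be built in finitely many steps from algebraic functions, quadratures, solutions of integrable linear differential systems, elliptic integrals and elliptic functions of variable modulus, and nonsingular solutions of systems of elementary equations.
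\end{abstract}

\section{Introduction}

Consider a vehicle moving at unit speed in a complete simply connected space of dimension $n$ and constant curvature $\varepsilon$. Its configuration $q = (\bX, \bT)$ consists of a location and a unit tangent vector, and the geodesic curvature of its path may not exceed $U_{max} > 0$. Let $d(q_0, q_1)$ denote the least length of a path from $q_0$ to $q_1$. A geodesic segment is denoted by $G$. A turn, that is, an arc of curvature $U_{max}$ in a totally geodesic surface, is denoted by $C$. On the unit sphere, a turn is a left or right arc ($L$ or $R$) of radius $r = (1 + U_{max}^2)^{-1/2}$. A path type such as $CGC$ includes its degenerate cases.

In the plane, $d$ is the minimum of six elementary expressions \cite{dubins}, and formulas of this kind have been sought in other settings. On the sphere, the candidate paths were identified for $r = 1/\sqrt{2}$ in \cite{monroy}, for $r \le 1/2$ in \cite{darbha}, and for $r \le \sqrt{3}/2$ in \cite{newapproach}. Kumar, Darbha, Manyam, and Casbeer \cite{source} derived the arc angles of these candidates; see also \cite{li} for three segments. In \cite{source}, paths with three, four, and five segments lead to a linear, a quadratic, and a cubic equation, respectively. Since the number of segments is unbounded as $r \to 1$ \cite{bc}, it is natural to ask where the formulas end.

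In three dimensions, Sussmann \cite{sussmann} showed that a shortest path is of type $CGC$ or $CCC$, or is a helicoidal arc. Curved spaces and higher dimensions are treated in \cite{monroy, mittenhuber}. Baez, Navkar, and Becker \cite{baez} reduced the Euclidean $CGC$ path to a polynomial equation, and proposed extending their analytic method to the remaining types in order to obtain the true shortest path. It is shown here that no finite formula of this kind exists, even if a large supply of special functions is admitted.

\subsection{Classes of closed-form expressions}

Spheres and hyperbolic spaces are regarded as quadrics in $\mathbb{R}^{n+1}$. Let $K_0$ be the field generated over $\C$ by the Cartesian coordinates of the boundary data. Let $\Omega$ be a small ball of boundary data, with local coordinates chosen among the Cartesian ones and partial derivatives $\partial_i$. A \emph{differential field} is a field of complex-valued meromorphic functions on $\Omega$ that contains $K_0$ and is stable under the $\partial_i$. The ball is shrunk whenever convenient. A \emph{tower} is a finite chain of differential fields starting at $K_0$.

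\begin{definition}
A function is \emph{Liouvillian} if it lies in a tower in which each step is $K' \subset K'(t)$, with either all $\partial_i t$ or all $\partial_i t / t$ in $K'$.
\end{definition}

This class covers arithmetic operations, radicals, exponentials, logarithms, trigonometric functions and their inverses, and quadratures of closed one-forms.

\begin{definition}
A function is \emph{classical} if it lies in a tower in which each step $K' \subset K''$ has one of the following forms.
\begin{itemize}
\item[(C1)] $K''$ is generated over $K'$ by the entries of an invertible matrix $\Phi$ such that all $(\partial_i \Phi) \Phi^{-1}$ have entries in $K'$.
\item[(C2)] $K'' = K'(y_1, \dots, y_l, e^{y_1}, \dots, e^{y_l})$, where $y$ solves $l$ equations $P_j(y, e^y) = 0$, the $P_j$ are polynomials over $K'$, and the Jacobian determinant with respect to $y$ is not identically zero along the solution.
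\item[(C3)] $K'' = K'(w, Y, v)$, where $Y^2 = w(w-1)(w-\mu) \ne 0$, $\mu \in K' \setminus \{0, 1\}$, and, along a common path,
\[
\int_\infty^{(w,Y)} \frac{dw}{Y} \in K', \qquad v = \int_\infty^{(w,Y)} \frac{dw}{2(w - \mu) Y}.
\]
\end{itemize}
\end{definition}

Step (C1) provides quadratures, hypergeometric functions with constant parameters, and elliptic integrals with variable amplitude and modulus. Step (C2) provides roots of polynomials of any degree, as well as nonsingular solutions of systems of elementary equations, such as Kepler's equation. Step (C3) provides elliptic functions with variable argument and modulus. The steps may be nested in any order.

\subsection{Main results}

On the unit sphere, the initial configuration is taken to be the identity, so that $d$ is a function of the final configuration $A \in SO(3)$.

\begin{theorem} \label{thm:sphere}
Consider the unit two-dimensional sphere, and let $0 < r < 1$.
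\begin{itemize}
\item[(a)] If $r \le \cos(\pi/10)$, every $A$ is attained by a shortest path with at most six segments. The sines and cosines of its arc angles are given by one of finitely many expressions in radicals of $r$ and the entries of $A$.
\item[(b)] If $r > \cos(\pi/10)$, there is a nonempty open subset of $SO(3)$ on which the shortest path is an $LRLRLRL$ path, and $d$ is not Liouvillian on any ball in this set.
\end{itemize}
\end{theorem}

\begin{theorem} \label{thm:space}
Let $n \ge 3$, $\varepsilon \in \mathbb{R}$, and $U_{max} > 0$. Let $\mathcal{H}$ be the interior of the set of pairs $(q_0, q_1)$ for which $d$ is finite and no shortest path is of type $CGC$. Then $\mathcal{H}$ contains pairs with arbitrarily small $d$, and $d$ is not classical on any ball in $\mathcal{H}$.
\end{theorem}

Both theorems concern finite formulas. They do not restrict series or iterative methods, and Theorem~\ref{thm:space} does not exclude implicit equations in which the unknowns appear inside elliptic integrals.

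Galois-theoretic obstructions in geometric optimization were studied by Bajaj \cite{bajaj}, and a recent impossibility result for geodesics is given in \cite{wanglim}. The class in Definition~2 is a variant of the one used for the Painlev\'e equations \cite{umemura}, from which the strategy of descending a tower is also taken. The use of closed forms in the descent follows Rosenlicht \cite{rosenlicht} and Ax \cite{ax}, and Manin's theorem of the kernel \cite{manin} is an essential input. It should be noted that the appearance of elliptic integrals along extremals does not by itself imply Theorem~\ref{thm:space}, since those integrals are classical. The proof rests on two facts: the modulus of the integrals cannot be created in the last step of a tower, and the modulus and its derivatives determine the gradient of $d$ algebraically.

\section{Closed-Form Expressions for Paths on a Sphere}

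The configuration is the Sabban frame $(\bX \ \bT \ \bN) \in SO(3)$. Write $r = \cos\alpha$ with $0 < \alpha < \pi/2$. As in \cite{source}, a segment with arc angle $\phi$ multiplies the frame on the right by the rotation through $\phi$ about
\[
\bu_L = (\sin\alpha, 0, \cos\alpha)^T, \qquad \bu_R = (-\sin\alpha, 0, \cos\alpha)^T, \qquad \text{or} \qquad \bk = (0,0,1)^T,
\]
for $L$, $R$, and $G$, respectively. A turn with angle $\phi$ has length $r \phi$. Two known results are used.
\begin{itemize}
\item[(F1)] For every $r$, a shortest path exists. It is a $CGC$ path or a finite alternating sequence of left and right turns. If such a sequence has interior turns, they share one angle $\phi \in [\pi, 2\pi)$ \cite[Propositions 1 and 5--8]{bc}. Since consecutive zeros of the switching function are then $\phi$ apart, the two end angles are at most $\phi$.
\item[(F2)] For $r \le \sqrt{3}/2$, a shortest path with at most five segments exists \cite{newapproach}.
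\end{itemize}

\subsection{Alternating path}

Rotations are represented by unit quaternions up to sign, and vectors by pure quaternions. Set $\bu = \bu_L$ and $\bv = (-\cos\alpha, 0, \sin\alpha)^T$, so that $\bv \perp \bu$ and $\bk = \cos\alpha\, \bu + \sin\alpha\, \bv$. The turns are $L_t = e^{t\bu/2}$ and $R_t = \bk L_t \bk^{-1}$, and $L_t \bv L_t = \bv$. The span of $1$ and $\bu$ is identified with the complex plane.

For $\phi \in [0, 2\pi]$, define $\psi \in [\alpha, \pi/2]$, $\sigma$, and $V_N$ by
\[
\cos\psi = r \sin\frac{\phi}{2}, \qquad \sigma = -r \cos\frac{\phi}{2}, \qquad V_N(\psi) = \frac{\sin N\psi}{\sin\psi}.
\]
As $\phi$ increases from $\pi$ to $2\pi$, $\psi$ increases from $\alpha$ to $\pi/2$, and $\sigma$ increases from $0$ to $r$. Direct multiplication gives
\[
H(\phi) := -L_{\phi/2}\, \bk\, L_{\phi/2} = \cos\psi + \sigma \bu - \sin\alpha\, \bv, \qquad \cos\psi + \sigma\bu = r e^{(\phi - \pi)\bu/2}.
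\]
By de Moivre's formula,
\begin{equation} \label{eq:power}
H(\phi)^N = \bigl(\cos N\psi + V_N(\psi)\, \sigma \bu\bigr) - V_N(\psi) \sin\alpha\, \bv.
\end{equation}

Consider an alternating path with $N$ switchings that starts with $L$ and has angles $a, \phi, \dots, \phi, b$. Let $W_N(\phi) = R_\phi L_\phi \cdots$ be the product of its $N - 1$ interior turns. Since $\bk^2 = -1$, its final configuration $A$ satisfies
\begin{equation} \label{eq:endpoint}
A \bk^N = \pm L_{a - \phi/2}\, H(\phi)^N L_{b - \phi/2}.
\end{equation}
A unit quaternion whose component orthogonal to $1$ and $\bu$ has norm $|y|$ rotates $\bu$ to a vector whose inner product with $\bu$ is $1 - 2y^2$. Hence, if $\bu_0$ and $\bu_N$ are the axial vectors of the first and last turns,
\begin{equation} \label{eq:cheb}
\bu_0^T A\, \bu_N = 1 - 2(1 - r^2)\, V_N(\psi)^2.
\end{equation}
By reflection, Eq.~\eqref{eq:cheb} also holds for paths that start with $R$. Its right-hand side is a polynomial of degree $N - 1$ in $\cos\phi$. The cases $N = 2, 3, 4$ are the equations obtained in \cite{source}.

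\medskip\noindent\textbf{Remark:} Once the interior product $W$ is known, the end angles require no further root extraction. If $W \bu_N \ne \pm \bu_0$, the first turn must carry $W\bu_N$ to $A \bu_N$. This determines $a$, and then $b$, modulo $2\pi$, with sines and cosines rational in the entries of $A$, $W$, $\bu_0$, and $\bu_N$. If $W \bu_N = \pm\bu_0$, only $a \pm b$ is determined modulo $2\pi$, and the least value of $a + b$ is attained with $a = 0$ or $b = 0$. The same applies to a $CGC$ path.

\subsection{$LRLRLRL$ path}

This is the first path for which Eq.~\eqref{eq:cheb} has degree five. It remains to decide exactly when the path is needed, and whether the quintic is solvable.

\subsubsection{Case with $r \le \cos(\pi/10)$}

\begin{lemma} \label{lem:replace}
Let $\pi/10 \le \alpha < \pi/6$ and $\phi \in [\pi, 2\pi)$. Then $W_6(\phi) = \pm L_e W_M(\phi') L_e$ for some $M \in \{2, 4\}$ and $e, \phi' \ge 0$ with $(M-1)\phi' + 2e \le 5\pi$.
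\end{lemma}

\begin{proof}
Quantities associated with $\phi'$ are primed. Let $z$ and $z'$ be the complex parts of $H(\phi)^6$ and $H(\phi')^M$ in Eq.~\eqref{eq:power}. Suppose that $V_M(\psi') = \pm V_6(\psi)$. Then $|z| = |z'|$, so $\pm z = e^{t\bu} z'$ for some $t$, with the same sign. Thus $\pm H(\phi)^6 = L_t H(\phi')^M L_t$. By Eq.~\eqref{eq:endpoint}, the required identity holds with
\[
e \equiv t + (\phi' - \phi)/2 \pmod{2\pi}.
\]

First, let $\psi \ge \pi/6$. Then $|V_6(\psi)| \le 2\sin(\pi/5)$ if $\psi \le \pi/5$, and $|V_6(\psi)| \le 1/\sin(\pi/5)$ otherwise. Both bounds are less than $\sqrt{3} < 2r$. Take $M = 2$ and $\phi' \in [0, \pi]$ with $V_2(\psi') = 2r\sin(\phi'/2) = |V_6(\psi)|$, and take $e \in [0, 2\pi)$. Then $\phi' + 2e < 5\pi$.

Next, let $\psi < \pi/6$. Since $\psi \ge \alpha \ge \pi/10$, we have $0 < \sin 6\psi \le \sin 4\psi$. Hence, there is $\psi' \in [\psi, \pi/4)$ with $V_4(\psi') = V_6(\psi)$. Take $M = 4$ and the corresponding $\phi' \in [\phi, 2\pi)$. Because $0 \le \sigma \le \sigma'$,
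\[
\operatorname{Re} z = \cos 6\psi < 0, \qquad 0 \le \operatorname{Im} z \le \operatorname{Im} z'.
\]
The arguments $\tau, \tau' \in [0, \pi]$ of $z, z'$ therefore satisfy $\tau \ge \tau'$, and $e = \tau - \tau' + (\phi' - \phi)/2$ is nonnegative. Writing $\phi' = \pi + 2\chi$,
\[
3\phi' + 2e = 4\pi - \phi + 2\tau + 2(4\chi - \tau') \le 5\pi + 2(4\chi - \tau').
\]
It remains to show that $\tau' \ge 4\chi$. This is clear if $\chi = 0$. Otherwise, let $\kappa = \sigma'/\sin\psi' \in (0,1)$ and $g(x) = \arg(\cos x + \kappa \sin x\, \bu)$ on $[0, \pi]$. Then $\chi = g(\psi')$ and $\tau' = g(4\psi')$. The derivative $dg/dx = \kappa/(1 - (1 - \kappa^2)\sin^2 x)$ increases with $\sin x$. For $j = 2, 3, 4$ and $x \in [0, \psi']$, we have $x \le j\psi' - x \le \pi - x$, so the derivative at $j\psi' - x$ is at least that at $x$. Integration gives $g(j\psi') - g((j-1)\psi') \ge g(\psi')$, and summing over $j$ completes the proof.
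\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(a)]
Choose a shortest path with the fewest segments, and suppose that it has at least seven. By (F2), $\alpha < \pi/6$. By (F1), up to reflection, the path contains $W_6(\phi)$ between two left turns. Lemma~\ref{lem:replace} removes at least two segments without increasing the length, which is a contradiction.

It thus suffices to compare the $CGC$ paths and the alternating paths with $N \le 5$. For a $CGC$ path, the cosine of the middle angle solves a linear equation \cite{source}. For $2 \le N \le 5$, Eq.~\eqref{eq:cheb} has degree at most four in $\cos\phi$ and is solvable by radicals. For $N \le 1$, there is no interior angle. The end angles follow from the remark above.
\end{proof}

\subsubsection{Case with $r > \cos(\pi/10)$}

Here $\alpha < \pi/10$. By Eqs.~\eqref{eq:power} and \eqref{eq:endpoint}, $W_6(\pi)$ is the half-turn about $\cos 6\alpha\, \bu + \sin 6\alpha\, \bv$. This axis makes the angle $5\alpha$ with $\bk$, so $W_6(\pi)$ moves $\bk$ through $10\alpha < \pi$. Moreover, $V_6(\alpha) > V_4(\alpha)$. Fix $\phi > \pi$ so close to $\pi$ that $B = W_6(\phi)$ moves $\bk$ through more than $8\alpha$, and
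\begin{equation} \label{eq:choice}
5\phi < 6\pi, \qquad \psi < \pi/10, \qquad V_6(\psi) > V_4(\alpha).
\end{equation}
For small $\xi = (a, e, b)$, let $\Gamma(\xi)$ be the path with final configuration
\[
A(\xi) = C_a W_6(\phi + e)\, C_b, \qquad C_t = \begin{cases} L_t, & t \ge 0, \\ R_t, & t \le 0. \end{cases}
\]
A positive $a$ or $b$ adds a left turn, whereas a negative one shortens the adjacent right turn.

\begin{lemma} \label{lem:near}
For every small $\eta > 0$ and all $\xi$ sufficiently near $0$, each shortest path to $A(\xi)$ equals $\Gamma(\xi')$ for some $|\xi'| \le \eta$.
\end{lemma}

\begin{proof}
Consider shortest paths to $A(\xi)$ along a sequence $\xi \to 0$. A turn moves $\bN$ through at most $2\alpha$, and a $G$ segment does not move it. Hence, the paths eventually have at least five turns, and are alternating by (F1). Their total angle is at most $5\phi + o(1) < 6\pi$, so $4 \le N \le 6$. Pass to a subsequence with a fixed first letter, fixed $N$, and convergent angles. The limit path ends at $B$. It has an interior angle $\phi' \in [\pi, 2\pi]$, end angles in $[0, \phi']$, and total angle at most $5\phi$.

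Label a path by its first letter and $N$. The path $\Gamma(0)$ can be read as having each of the labels $(L,6)$, $(L,5)$, $(R,5)$, and $(R,4)$, with end angles $(0,0)$, $(0,\phi)$, $(\phi,0)$, and $(\phi,\phi)$, respectively. This gives the left-hand side of Eq.~\eqref{eq:cheb} at $B$ for all four choices of $\bu_0$ and $\bu_N$. Note also that for $N = 4, 5, 6$, the function $V_N$ decreases strictly on $(0, \pi/N]$, exceeds $2$ on $(0, \pi/10]$, and has modulus at most $2$ on $[\pi/N, \pi/2]$.

The label $(L,4)$ would require $|V_4(\psi')| = V_6(\psi) > V_4(\alpha)$, which is impossible for $\psi' \ge \alpha$. The label $(R,6)$ would require $|V_6(\psi')| = V_4(\psi)$. However, in that case $5\phi' \le 5\phi$, so $V_6(\psi') \ge V_6(\psi) > V_4(\psi)$.

For the remaining four labels, $|V_N(\psi')| = V_N(\psi)$, which forces $\phi' = \phi$. Both parts of $H(\phi)^N$ in Eq.~\eqref{eq:power} are nonzero, so the end angles are uniquely determined and equal those listed above. Since an end angle never exceeds the interior angle, the paths in the subsequence are $\Gamma(\xi')$ with $\xi' \to 0$.
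\end{proof}

\begin{lemma} \label{lem:open}
There is a nonempty open set of parameters with $a, b > 0$ on which $\xi \mapsto A(\xi)$ is an analytic diffeomorphism onto an open set and $\Gamma(\xi)$ is the unique shortest path.
\end{lemma}

\begin{proof}
In the fixed frame, the axes of the seven turns of $L_0 W_6(\phi) L_0$ are $\bc_0, \dots, \bc_6$, where $\bc_j$ is the image of $\bu$ under the $j$th power of the rotation $\bk L_\phi$. This rotation is conjugate to $H(\phi)$ by a rotation about $\bu$. Its angle is therefore $2\psi$, and the inner product of its unit axis with every $\bc_j$ is
\begin{equation} \label{eq:kappa}
\kappa = \frac{\sigma}{\sin\psi} = \Bigl(1 - \frac{1 - r^2}{\sin^2\psi}\Bigr)^{1/2} \in (0,1).
\end{equation}
In suitable orthonormal coordinates, with $\vartheta_j = 2(j-3)\psi$,
\[
\bc_j = \bigl(\sqrt{1 - \kappa^2}\sin\vartheta_j,\ \sqrt{1 - \kappa^2}\cos\vartheta_j,\ \kappa\bigr).
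\]
Let $\bc = \bc_1 + \dots + \bc_5$. The rotation vector of $A(\xi) B^{-1}$ is $\Lambda(\xi) + O(|\xi|^2)$, where
\[
\Lambda(\xi) = \max(a,0)\,\bc_0 + \min(a,0)\,\bc_1 + e\,\bc + \min(b,0)\,\bc_5 + \max(b,0)\,\bc_6.
\]
There are linear functionals $\ell_1$ and $\ell_2$ with
\[
\ell_1(\bc_j) = \sin\vartheta_j, \qquad \ell_2(\bc_j) = \frac15 \sum_{i=1}^5 \cos\vartheta_i - \cos\vartheta_j.
\]
Both vanish on $\bc$. Since $6\psi < \pi$, $\ell_1$ is negative on $\bc_0, \bc_1$ and positive on $\bc_5, \bc_6$, while $\ell_2$ is positive on all four. In particular, $\bc_0, \bc, \bc_6$ are independent. For $(a,b) \ne (0,0)$,
\[
\ell_1\Lambda < 0 \ \text{ if } a \ge 0 \ge b, \qquad \ell_1\Lambda > 0 \ \text{ if } a \le 0 \le b, \qquad \ell_2\Lambda < 0 \ \text{ if } a, b \le 0.
\]
On the other hand, $\ell_1(\bc_0 + \bc_6) = 0$ and $\ell_2(\bc_0 + \bc_6) > 0$. Thus, on the closed cone $\min(a,b) \le 0$, the map $\Lambda$ vanishes only at $0$ and omits the value $\bc_0 + \bc_6$.

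Let $\mathcal{C}$ be the part of this cone with $|\xi| \le \eta$. Choose $\eta$ so small that the distance from $A(\xi)$ to $B$ is bounded below by a positive multiple of $|\xi|$ on $\mathcal{C}$, and $\xi \mapsto L_a W_6(\phi + e) L_b$ is a diffeomorphism near the ball $|\xi| \le \eta$. Suppose that $A(t,0,t) = A(\xi_t)$ with $\xi_t \in \mathcal{C}$ along a sequence $t \downarrow 0$. Then $\xi_t = O(t)$, and $\Lambda$ maps a limit point of $\xi_t/t$ to $\bc_0 + \bc_6$, which is impossible.

Hence, for small $t > 0$ and all $\xi$ near $(t,0,t)$, the point $A(\xi)$ lies outside the compact set $A(\mathcal{C})$. By Lemma~\ref{lem:near}, a shortest path to it is $\Gamma(\xi')$ with $a', b' > 0$ and $|\xi'| \le \eta$. Injectivity gives $\xi' = \xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}(b)]
On the open set of Lemma~\ref{lem:open}, let $\phi$, $\psi$, $\kappa$, and $\bc_j$ now refer to the varying path $\Gamma(\xi)$. Its length is $r(a + 5\phi + b)$, and $(dA) A^{-1}$ has axial vector $\bc_0\, da + \bc\, d\phi + \bc_6\, db$. All the $\bc_j$ have inner product $\kappa$ with one unit vector. The gradient of $d$, with respect to the rotation-angle metric on $SO(3)$, therefore has squared norm $r^2/\kappa^2$. If $d$ were Liouvillian on a ball, Eq.~\eqref{eq:kappa} would make $x = \cos\psi$ Liouvillian. By Eq.~\eqref{eq:cheb},
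\begin{equation} \label{eq:quintic}
32x^5 - 32x^3 + 6x = y, \qquad y = \sqrt{\frac{1 - \bu_L^T A\, \bu_L}{2(1 - r^2)}}.
\end{equation}

The polynomial on the left has four simple critical points in $(-1,1)$. At each of them, $6\cos 6\psi \sin\psi = \sin 6\psi \cos\psi$, so the square of the critical value is $36/(36 - 35x^2)$. As the polynomial is odd, the four critical values are distinct. The Galois group of Eq.~\eqref{eq:quintic} over $\C(y)$ is thus transitive and generated by transpositions, and equals $S_5$.

Using Euler angles $\theta_1, 2\arcsin y, \theta_3$ with first and last axis $\bu_L$, enlarge $K_0$ to its algebraic extension $\C(y, \sqrt{1 - y^2}, e^{i\theta_1}, e^{i\theta_3})$, and enlarge the tower accordingly. Every Liouvillian step $K' \subset K'(t)$ is transcendental, trivial, or radical. Indeed, if $t$ has finite degree $l$, then $t - \operatorname{Tr}(t)/l$ or $t^l/\operatorname{Norm}(t)$ has zero derivatives and is constant. The top of the tower is therefore obtained from $\C(y)$ by transcendental and radical steps. The former preserve the Galois group, and the latter replace it by a normal subgroup with cyclic quotient. The group always contains $A_5$, so the tower contains no root of Eq.~\eqref{eq:quintic}. This is a contradiction.
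\end{proof}

\section{Closed-Form Expressions for Paths in Three or More Dimensions}

Let $n \ge 3$, and scale lengths so that $U_{max} = 1$. A pair $(q_0, q_1)$ is \emph{coplanar} if both configurations are tangent to one totally geodesic surface. The non-coplanar pairs form an open dense set, and each of them is tangent to a unique three-dimensional totally geodesic subspace.

Suppose that $d$ is finite and analytic on a ball $\Omega$ of non-coplanar pairs. For each pair in $\Omega$, a shortest path exists by compactness. It minimizes the length minus $d(q_0, q_1)$ among all admissible paths whose ends lie in $\Omega$. The maximum principle with free ends (compare \cite{sussmann, mittenhuber}) gives vector fields $\bp$ and $\bmm \perp \bT$ along the path such that
\begin{equation} \label{eq:pmp}
\bp' = \varepsilon\, \bmm, \qquad \bmm' = -\bp + (1 - 2\rho)\bT, \qquad \rho := |\bmm| = 1 - \bp \cdot \bT,
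\end{equation}
and $\bT' = \bn := \bmm/\rho$ wherever $\rho > 0$. Here, a prime on a quantity along the path is its covariant derivative in arc length. By transversality, $(\bp, \bmm)$ is the gradient of $d$ with respect to $(\bX, \bT)$ at the final configuration, and minus the gradient at the initial one.

By Eq.~\eqref{eq:pmp}, the trivector $\bT \wedge \bmm \wedge \bp$ is parallel, and
\[
E = |\bp|^2 + \varepsilon\rho^2 - 1, \qquad J = |\bT \wedge \bmm \wedge \bp|^2
\]
are constant along the path. Where $\rho > 0$, one has $\bp = (1 - \rho)\bT - \rho'\bn + \bp^\perp$, with $\bp^\perp$ orthogonal to $\bT$ and $\bn$. It follows that
\begin{equation} \label{eq:frenet}
\bn' = -\bT - \frac{\bp^\perp}{\rho}, \qquad |\bp^\perp|^2 = \frac{J}{\rho^2}, \qquad (\rho\rho')^2 = Q(\rho) := -(1 + \varepsilon)\rho^4 + 2\rho^3 + E\rho^2 - J.
\end{equation}
Let $K$ be the field generated over $K_0$ by the derivatives of $d$ of all positive orders. It contains $E$, $J$, and the end values $\rho_0$ and $\rho_1$ of $\rho$.

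\subsection{$CGC$ path}

\begin{lemma} \label{lem:cgc}
If $J = 0$ at a pair in $\Omega$, its shortest paths are of type $CGC$.
\end{lemma}

\begin{proof}
On each interval where $\rho > 0$, Eq.~\eqref{eq:frenet} gives $\bn' = -\bT$. The path is then a turn whose plane contains $\bp$. As the pair is not coplanar, $\rho$ has a zero. At any zero, $\bp \cdot \bT = 1$ and $E = |\bp - \bT|^2$.

If $E > 0$, the zeros are isolated, since $\bmm' = \bT - \bp \ne 0$ there. Adjacent turns then share the plane of $\bT$ and $\bp$, and the pair is coplanar. Thus $E = 0$, and $\rho' = 0$ at each zero. Differentiating $\rho' = -\bp \cdot \bn$ gives $\rho'' = 1 - (1 + \varepsilon)\rho$ along a turn. A turn between two zeros therefore requires $1 + \varepsilon > 0$ and has length $2\pi/\sqrt{1 + \varepsilon}$. It is a full circle, which could be deleted. Hence, the zeros form one interval. On this interval $\bT = \bp$ is parallel, so the path is a geodesic.
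\end{proof}

The next lemma does not assume that $d$ is analytic.

\begin{lemma} \label{lem:nonempty}
The set $\mathcal{H}$ contains pairs with arbitrarily small $d$.
\end{lemma}

\begin{proof}
Use normal coordinates at the initial location, so that the Christoffel symbols are $O(\delta)$ at distance $O(\delta)$. Consider paths of length $O(\delta)$ whose initial velocity is within $O(\delta)$ of the first coordinate vector. Write the other $n - 1$ components of the velocity as $\delta\, \zeta(s/\delta)$. Up to errors $O(\delta)$, the speed of $\zeta$ is the curvature of the path, and the velocity of $\zeta$ is a constant unit vector along a turn and zero along a geodesic. The transverse displacement is $\delta^2 \int \zeta$.

Let $\ell = 3.2$. Take the path of length $\delta\ell$ for which $\zeta$ runs at constant speed from $(-1, 0)$ to $(1, 0)$ along the upper unit semicircle in the $(\zeta_1, \zeta_2)$ plane. It satisfies $\int \zeta_2 = 2\ell/\pi > 2$, and its curvature is $\pi/\ell + O(\delta) < 1$. For fixed small $\delta$, perturbations that are small in $C^2$ join all nearby pairs by admissible paths of nearly the same length.

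Suppose that the end pair of this path is outside $\mathcal{H}$ for a sequence $\delta \to 0$. Then there are $CGC$ paths with arbitrarily close end pairs and lengths at most $\delta(\ell + o(1))$. In a subsequential limit, $\zeta$ moves straight at unit speed from $(-1,0)$ to a point $\zeta^*$, rests there, and moves straight at unit speed to $(1,0)$. The total time is at most $\ell$, and $\int \zeta_2 = 2\ell/\pi$. Let $2h$ be the time spent moving. Then $1 \le h \le \ell/2$ and $|\zeta^*_2| \le \sqrt{h^2 - 1}$, so
\[
\int \zeta_2 \le (\ell - h)\sqrt{h^2 - 1} \le 1.6\sqrt{1.56} < 2.
\]
The middle expression is increasing in $h$, because its derivative has the sign of $1 + h(\ell - 2h)$. This is a contradiction.
\end{proof}

\subsection{Helicoidal path}

Suppose from now on that $J > 0$ on $\Omega$. Then $\rho$ never vanishes, and Eq.~\eqref{eq:pmp} defines an analytic flow. Up to an isometry, the path is determined by $\rho_0$, $\rho'(0)$, $J$, and its length $d$. A generic pair of configurations has four independent isometry invariants: the distance between the locations, the two angles with the connecting geodesic, and the dihedral angle. These are smooth functions of $\rho_0$, $\rho'(0)$, $J$, and $d$, which must therefore have independent differentials at a generic point of $\Omega$.

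Consequently, $\Omega$ can be shrunk so that $\rho' \ne 0$ at both ends and $Q$ has simple roots. One may then replace $\rho'(0)$ by $E$, and $d$ by $\rho_1$. Thus $E, J, \rho_0, \rho_1$, completed by some of the original coordinates, form a coordinate system contained in $K$. The derivative $\partial_J$ in this system is a combination of the $\partial_i$ with coefficients in $K$.

The point $(\rho, y) = (\rho, \rho\rho')$ traces a path $\gamma$ on the elliptic curve $y^2 = Q(\rho)$, along which $ds = \rho\, d\rho/y$. After $\gamma$ is deformed away from the branch points,
\begin{equation} \label{eq:length}
d = \int_\gamma \frac{\rho\, d\rho}{y}, \qquad 2\,\partial_J d = \int_\gamma \frac{\rho\, d\rho}{y^3} \in K.
\end{equation}
A M\"obius change of $\rho$ and a rescaling of $y$, with coefficients algebraic over $\C(E, J)$, bring the curve to the form
\begin{equation} \label{eq:legendre}
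Y^2 = w(w - 1)(w - \lambda).
\end{equation}
Let $P_j = (w_j, Y_j)$, $j = 0, 1$, be the ends of $\gamma$. For generic $E$, exactly two of the four branch points collide as $J \to 0$; one of the four is at infinity if $\varepsilon = -1$. Hence, $\lambda$ is transcendental over $\C(E)$. It follows that $\lambda, w_0, w_1$ are algebraically independent over $\C$. In particular, $P_1 - P_0$ is not a torsion point.

\subsubsection{Differential equations for the elliptic integrals}

Let $\omega = dw/Y$, so that $\partial_\lambda \omega = \omega/(2(w - \lambda))$. Differentiation gives Legendre's identity
\[
\Bigl(\lambda(1 - \lambda)\partial_\lambda^2 + (1 - 2\lambda)\partial_\lambda - \frac14\Bigr)\omega = \frac12\, d\Bigl(\frac{Y}{(w - \lambda)^2}\Bigr),
\]
where the differential on the right is taken at fixed $\lambda$. The vector $I = \int_\infty^P (\omega, \partial_\lambda\omega)^T$ therefore satisfies $dI = \mathcal{A} I\, d\lambda + \beta_P$, where
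\[
\mathcal{A} = \begin{pmatrix} 0 & 1 \\[2pt] \dfrac{1}{4\lambda(1 - \lambda)} & \dfrac{2\lambda - 1}{\lambda(1 - \lambda)} \end{pmatrix}, \qquad
\beta_P = \begin{pmatrix} \dfrac{dw}{Y} \\[8pt] \dfrac{dw}{2(w - \lambda)Y} + \dfrac{Y\, d\lambda}{2\lambda(1 - \lambda)(w - \lambda)^2} \end{pmatrix}.
\]
The homogeneous system is solved by the periods, and $d\beta_P = \mathcal{A}\, d\lambda \wedge \beta_P$.

These algebraic identities can be evaluated on any derivation $D$ of a field $F$ containing $\lambda$ and the coordinates of the points. Define $\nabla_D g = Dg - (D\lambda)\mathcal{A} g$ for $g \in F^2$. If $\beta$ is $\beta_P$ or a difference of two such forms, and $\theta(D) = \nabla_D g - \beta(D)$ for a fixed $g \in F^2$, then
\begin{equation} \label{eq:flat}
[\nabla_{D_1}, \nabla_{D_2}] = \nabla_{[D_1, D_2]}, \qquad \nabla_{D_1}\theta(D_2) - \nabla_{D_2}\theta(D_1) = \theta([D_1, D_2]).
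\end{equation}
For the helicoidal path, set $f = \int_\gamma (\omega, \partial_\lambda\omega)^T$ and $\beta = \beta_{P_1} - \beta_{P_0}$. Then
\begin{equation} \label{eq:f}
\nabla_{\partial_i} f = \beta(\partial_i) \quad \text{for all } i.
\end{equation}

The following lemma is known; part (b) is a form of Manin's theorem \cite{manin}. The standard proof is recalled. The derivations of $F$ that vanish on $k$ are denoted by $\Der(F/k)$.

\begin{lemma} \label{lem:manin}
Let $F/k$ be a finitely generated extension of fields of characteristic zero, and let $\lambda \in F$ be transcendental over $k$.
\begin{itemize}
\item[(a)] No line in $F^2$ is stable under $\nabla_D$ for all $D \in \Der(F/k)$.
\item[(b)] Let $P_0, P_1$ be $F$-points of the curve \eqref{eq:legendre} with $Y_0 Y_1 \ne 0$ and $P_1 - P_0$ not torsion. Then no $g \in F^2$ satisfies $\nabla_D g = (\beta_{P_1} - \beta_{P_0})(D)$ for all $D \in \Der(F/k)$.
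\end{itemize}
\end{lemma}

\begin{proof}
A counterexample is defined over a finitely generated subfield of $k$, which can be embedded in $\C$. One may thus assume that $k = \C$ and $F = \C(Z)$, where $Z$ is a smooth irreducible variety on which all the data are regular and $\lambda$ omits $0$ and $1$. Since $\lambda$ is nonconstant, the image of $\pi_1(Z)$ in $\pi_1(\C \setminus \{0,1\})$ has finite index. The monodromy group of the periods over $Z$ then has finite index in $SL_2(\mathbb{Z})$ and preserves no line. This proves (a).

In (b), the first component of $g$ is single-valued and equals $\int_{P_0}^{P_1}\omega$ plus a constant complex combination of the two periods. Single-valuedness is a system of linear equations with integer coefficients for the two constants, so it has a rational solution. Hence, some nonzero integer multiple $P$ of $P_1 - P_0$ has a single-valued elliptic logarithm. Dividing this logarithm by any $l \ge 1$ gives a holomorphic section $P/l$. This section is algebraic, being a section of a finite \'etale cover of $Z$. Thus $P$ is divisible by every $l$ in the group of $F$-points. That group is finitely generated by the Lang--N\'eron theorem \cite{langneron}, because the $j$-invariant is nonconstant. Therefore $P = 0$, which is a contradiction.
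\end{proof}

\subsubsection{Relation between the length and the modulus}

\begin{lemma} \label{lem:extract}
Both components of $f$ are algebraic over $K$.
\end{lemma}

\begin{proof}
The form $\rho\, d\rho/y^3$ has poles only at the finite branch points. They are at most double, and the residues vanish because the form is odd under $y \mapsto -y$. The form is not exact. Otherwise, it would have an odd primitive $P(\rho)/y$ with $P = p_0 + p_1\rho + p_2\rho^2$, and
\[
\frac{dP}{d\rho}\, Q - \frac12 P\, \frac{dQ}{d\rho} = \rho.
\]
The coefficients of $1$, $\rho^2$, and $\rho^4$ give $p_1 = 0$, $p_0 = 0$, and $p_2 = 0$ in turn, which is absurd.

The forms $\omega$ and $\partial_\lambda\omega$ are a basis of the residue-free forms modulo exact forms. By Eq.~\eqref{eq:length}, there is thus a nonzero row vector $\nu$, algebraic over $\C(E, J)$, such that $\nu f$ is algebraic over $K$. Applying $\partial_J$ and using Eq.~\eqref{eq:f} shows that $\tilde\nu f$ is algebraic over $K$ as well, where $\tilde\nu = \partial_J \nu + (\partial_J\lambda)\,\nu\mathcal{A}$. If $\tilde\nu$ were a multiple of $\nu$, the line $\ker\nu$ would be stable under $\nabla_{\partial_J}$. This contradicts Lemma~\ref{lem:manin}(a), applied with $k = \C(E)$ and a finite extension $F$ of $\C(E, J)$. The two rows are therefore independent, and the claim follows.
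\end{proof}

\begin{lemma} \label{lem:bootstrap}
If $\lambda$ is algebraic over a differential field $K'$, then every element of $K$ is algebraic over $K'$.
\end{lemma}

\begin{proof}
In this proof, ``algebraic'' means algebraic over $K'$. Derivatives of algebraic functions are algebraic. The quantities $\bT$, $\bn$, $\bp$, $\bmm$, and $\rho$ are evaluated at the final configuration and viewed as functions on $\Omega$.

Let $\mathcal{X}$ be the vector field on $\Omega$ that fixes $q_0$ and moves $q_1$ by $\bX' = \bT$, $\bT' = \bn$. It is the characteristic field of the Hamilton--Jacobi equation $\bp \cdot \bT + |\bmm| = 1$, which $d$ satisfies. Hence, Eqs.~\eqref{eq:pmp} and \eqref{eq:frenet} hold with the prime read as differentiation along $\mathcal{X}$. Since $\lambda$ is a function of $E$ and $J$,
\begin{equation} \label{eq:line}
0 = \mathcal{X}\lambda = \lambda_{\bX} \cdot \bT + \lambda_{\bT} \cdot \bn,
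\end{equation}
where $\lambda_{\bX}$ and $\lambda_{\bT}$ are the gradients of $\lambda$ with respect to the final location and direction. Both are algebraic.

The vector $\lambda_{\bT}$ is not identically zero. Otherwise, $\lambda$ would be independent of $\bT$, and Eq.~\eqref{eq:line}, holding for an open set of directions, would give $\lambda_{\bX} = 0$. Then $\lambda$ would depend on $q_0$ alone, and would be constant by invariance under isometries.

Let $\Sigma$ be the three-dimensional totally geodesic subspace determined by the pair. The path lies in $\Sigma$ because $\bT \wedge \bmm \wedge \bp$ is parallel, so $\bn$ is tangent to $\Sigma$. So is $\lambda_{\bT}$, by invariance under the reflection in $\Sigma$. Both vectors thus lie in the (complexified) plane tangent to $\Sigma$ and orthogonal to $\bT$, which is defined over $K_0$. In this plane, the line \eqref{eq:line} meets the conic $\bn \cdot \bn = 1$ in finitely many points. Hence, $\bn$ is algebraic.

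Now $\mathcal{X}$ has algebraic coefficients, so differentiation along it preserves algebraicity. By Eq.~\eqref{eq:frenet}, $|\bn' + \bT|^2 = J/\rho^4$ is algebraic. Its logarithmic derivative shows that $\rho'/\rho$ is algebraic. Therefore, so are
\[
g := \Bigl(\frac{\rho'}{\rho}\Bigr)^2 + 1 + \varepsilon + \frac{J}{\rho^4} = \frac{2}{\rho} + \frac{E}{\rho^2} \qquad \text{and} \qquad 2g + \frac{\rho}{\rho'}\, g' = \frac{2}{\rho}.
\]
It follows that $\bmm = \rho\bn$ and $\bp = -\bmm' + (1 - 2\rho)\bT$ are algebraic. These form the gradient of $d$ at $q_1$. The gradient at $q_0$ is obtained from it rationally, because $d$ is invariant under isometries and these act transitively on configurations.
\end{proof}

\subsubsection{Descent through a tower}

Call a finitely generated extension $K' \subset K''$ of differential fields \emph{commutative} if $\Der(K''/K')$ has a basis whose members commute with one another and with all the $\partial_i$.

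\begin{lemma} \label{lem:commutative}
If $K' \subset K''$ is commutative and every element of $K$ is algebraic over $K''$, then $\lambda$ is algebraic over $K'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:extract}, the field $F = K''(\lambda, P_0, P_1, f)$ is finite over $K''$. The given basis extends uniquely to a basis $D_1, \dots, D_l$ of $\Der(F/K')$ with the same commutation relations. Suppose that $\lambda$ is transcendental over $K'$, and consider
\[
S = \{ g \in F^2 : \nabla_{\partial_i} g = 0 \text{ for all } i \}.
\]
This is a complex vector space of dimension at most two. By Eq.~\eqref{eq:flat}, the operators $\nabla_{D_j}$ preserve $S$ and commute. If $S \ne 0$, they have a common eigenvector. The line it spans in $F^2$ contradicts Lemma~\ref{lem:manin}(a). Hence, $S = 0$.

Set $\theta(D) = \nabla_D f - \beta(D)$. By Eq.~\eqref{eq:f}, $\theta(\partial_i) = 0$. The second identity in Eq.~\eqref{eq:flat}, applied to $\partial_i$ and $D_j$, then gives $\theta(D_j) \in S$. Thus $\theta$ vanishes on $\Der(F/K')$, which contradicts Lemma~\ref{lem:manin}(b).
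\end{proof}

A fundamental matrix of periods for the modulus $\mu$ can be adjoined by a (C1) step before each (C3) step. It is therefore assumed that, in (C3), the entries of such a matrix lie in $K'$.

\begin{lemma} \label{lem:step}
Let $K' \subset K''$ be a step of type (C1), (C2), or (C3). If every element of $K$ is algebraic over $K''$, then $\lambda$ is algebraic over $K'$.
\end{lemma}

\begin{proof}
\emph{Steps (C2) and (C3).} It is shown that these are commutative. Suppose that $\theta_j$ are linear forms on derivations that vanish on every $\partial_i$, have no common nonzero null vector in $\Der(K''/K')$, and satisfy
\begin{equation} \label{eq:closed}
D_1\theta_j(D_2) - D_2\theta_j(D_1) = \theta_j([D_1, D_2])
\end{equation}
whenever each of $D_1, D_2$ is a $\partial_i$ or lies in $\Der(K''/K')$. Select among the $\theta_j$ a basis of the dual of $\Der(K''/K')$, and take the dual basis of derivations. Their brackets with one another and with the $\partial_i$ lie in $\Der(K''/K')$. By Eq.~\eqref{eq:closed}, the selected forms vanish on these brackets, so the brackets are zero.

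For (C2), take $\theta_j(D) = Dy_j - e^{-y_j} D(e^{y_j})$. These forms satisfy Eq.~\eqref{eq:closed} and vanish on the $\partial_i$. If they all vanish on some $D \in \Der(K''/K')$, applying $D$ to the defining equations shows that $Dy$ is in the kernel of the Jacobian matrix. Hence, $D = 0$.

For (C3), let $I$ be the vector of the two integrals and $\Phi$ the period matrix, and define $\nabla$ and $\beta_P$ using the modulus $\mu$. Take the two components of $\Phi^{-1}(\nabla_D I - \beta_P(D))$. They vanish on the $\partial_i$. They satisfy Eq.~\eqref{eq:closed} by Eq.~\eqref{eq:flat}, since $\nabla_D\Phi = 0$ for the derivations considered. For $D \in \Der(K''/K')$,
\[
\nabla_D I - \beta_P(D) = \Bigl(-\frac{Dw}{Y},\ Dv - \frac{Dw}{2(w - \mu)Y}\Bigr)^T,
\]
which vanishes only if $D = 0$. In both cases, Lemma~\ref{lem:commutative} applies.

\emph{Step (C1).} All the fields have constants $\C$, so $K''/K'$ is a Picard--Vessiot extension. The following facts are used \cite[Chapter~1 and Appendix~D]{vdps}. Its Galois group $\mathcal{G}$ is a linear algebraic group. For each closed subgroup $\mathcal{G}_1$ with fixed field $K_1$, the Lie algebra of $\mathcal{G}_1$ acts by derivations commuting with the $\partial_i$, and a basis of it is a basis of $\Der(K''/K_1)$.

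If $\mathcal{G}_1$ has dimension one, $K_1 \subset K''$ is therefore commutative. By Lemma~\ref{lem:commutative}, $\lambda$ is algebraic over $K_1$, so it is annihilated by the Lie algebra of $\mathcal{G}_1$, extended to $K''(\lambda)$. These Lie algebras span that of $\mathcal{G}$. Indeed, each element is the sum of a nilpotent element, which is tangent to an additive subgroup, and a semisimple element, which is tangent to a torus. Hence, all of $\Der(K''(\lambda)/K')$ annihilates $\lambda$, and $\lambda$ is algebraic over $K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
The first assertion is Lemma~\ref{lem:nonempty}. Suppose that $d$ is classical on a ball $\Omega \subset \mathcal{H}$. After shrinking, $d$ is analytic and all the pairs are non-coplanar. By Lemma~\ref{lem:cgc}, $J > 0$ on $\Omega$, so the preceding lemmas apply.

The top field of the tower contains $K$. If $K$ is algebraic over one field of the tower, Lemma~\ref{lem:step} shows that $\lambda$ is algebraic over the preceding field, and Lemma~\ref{lem:bootstrap} shows that $K$ is as well. By induction, $K$ is algebraic over $K_0$.

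By Lemma~\ref{lem:extract}, $F = K_0(\lambda, P_0, P_1, f)$ is then finite over $K_0$, so the $\partial_i$ span $\Der(F/\C)$. Eq.~\eqref{eq:f} now contradicts Lemma~\ref{lem:manin}(b) with $k = \C$.
\end{proof}

\noindent\textbf{Remark:} The obstruction also applies to the steering law, on any ball in $\mathcal{H}$ where $d$ is analytic. If the final steering direction $\bn$ were classical, the last paragraph of the proof of Lemma~\ref{lem:bootstrap} would make $K$ algebraic over a classical tower, and the same descent would give a contradiction. By reversing the path, the initial steering direction, which is the optimal feedback control, is not classical either.

\end{document}
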